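# The Space Complexity of Estimating an $L_p$ Sample in a Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect $L_p$ sampler reads a stream of insertions and deletions to a vector $f\in\mathbb Z^n$ and returns the index $i$ with probability $|f_i|^p/\|f\|_p^p$. Jayaram and Woodruff (FOCS 2018) constructed such samplers. They asked how much space is needed if the sampler may fail with probability $\delta_1$, and must also return a $(1\pm\epsilon)$ estimate of $f_i$ that is wrong with probability at most $\delta_2$. We show that for every constant $p\in(0,2)$ the answer is

$$\Theta\left(\log^2 n\log\frac1{\delta_1}\;+\;\epsilon^{-p}\log n\,\log\frac1{\delta_2}\cdot\min\left\{\log\frac1{\delta_1},\ \log\frac1{\delta_2},\ \frac{\log n}{\log(1/\epsilon)}\right\}\right)$$

bits. This improves both their upper bound and their lower bound. The costs of the two error probabilities do multiply, but only up to a threshold.

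For $p=2$ we prove a lower bound of $\Omega(\epsilon^{-2}\log^2 n\log(1/\delta_2))$, which matches their cost of estimation at constant $\delta_1$. We also reduce the factor $\log(1/\delta_1)$ in their $L_2$ upper bound to $\log\log(1/\delta_1)$.

All results assume that $\epsilon,\delta_1,\delta_2$ are at most small constants, that $\epsilon^{-p}\le n^{1-\Omega(1)}$, and that $\delta_1,\delta_2\ge 1/\mathrm{poly}(n)$. The algorithms use a random oracle. The lower bounds hold even with one, and apply to approximate samplers on strict turnstile streams of polynomial length.

## 1 Introduction

$L_p$ samplers were introduced by Monemizadeh and Woodruff [MW10], and are now a standard tool for streams with deletions. Their target is the distribution

$$\pi_p(i)=|f_i|^p/\|f\|_p^p$$

on the coordinates of the frequency vector $f$. Often the sampled index alone is not enough. To estimate a sum $\sum_i G(f_i)$ by importance sampling, one evaluates $G(f_i)/|f_i|^p$ at the sample, and this requires the value $f_i$. The samplers of [AKO11, JST11, JW18] all return an estimate of this value. We study the cost of that estimate.

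**Definition 1.** An *$(\epsilon,\delta_1,\delta_2)$-estimating $L_p$ sampler* is a one-pass algorithm which, on every stream with $f\ne0$, outputs FAIL with probability at most $\delta_1$. Conditioned on not failing, it outputs a pair $(i^*,\tilde f)$ such that $|\tilde f-f_{i^*}|\le\epsilon|f_{i^*}|$ with probability at least $1-\delta_2$. Under the same conditioning, the sampler is

- *perfect* if $\Pr[i^*=i]=\pi_p(i)\pm n^{-c}$ for all $i$, where $c\ge2$ is an arbitrarily large constant;
- *weak* if $\Pr[i^*=i]\le2\pi_p(i)+n^{-2}$ for all $i$.

Perfect samplers are weak, as are approximate samplers of relative error at most $1$.

Without the estimate, the problem is well understood for $p<2$. Jayaram and Woodruff [JW18] gave a perfect sampler using $O(\log^2n\log(1/\delta_1))$ bits in the random oracle model, matching a lower bound of Kapralov et al. [KNP+17]. For $p=2$ their sampler uses $O(\log^3n\log(1/\delta_1))$ bits. Later work reduced the update time to polylogarithmic, with the same dependence on $\delta_1$ [SWZ25, WZ26]. Woodruff and Zhou [WZ26] also report that an $\Omega(\log^3n)$ lower bound for perfect $L_2$ sampling follows from other recent work.

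With the estimate, the bounds of [JW18] leave three gaps, shown in Figure 1. First, $\log(1/\delta_1)$ multiplies the cost of estimation in the upper bound only. Second, for $p<2$ the upper bound has $\min\{\epsilon^{-2},\epsilon^{-p}\log(1/\delta_2)\}$ where the lower bound has $\epsilon^{-p}$. Third, for $p=2$ the costs of estimation differ by a factor of $\log n$. The final open problem of [JW18] asks for the correct dependence on $\epsilon,\delta_1,\delta_2$. Estimates of sampled values have since been studied for $p>2$ [WXZ25] and in insertion-only streams [LNSW25], but to our knowledge these gaps have remained open.

Throughout, we write

$$\lambda_1=\log\frac1{\delta_1},\qquad\lambda_2=\log\frac1{\delta_2},\qquad T=\frac{\log n}{\log(1/\epsilon)}.$$

| Space (bits) | Range of $p$ | Citation |
|---|---|---|
| $\Omega(\lambda_1\log^2n)$ | $(0,2]$ | [KNP+17] |
| $\Omega(\epsilon^{-p}\lambda_2\log n)$ | $(0,2]$ | [JW18] |
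| $O\big(\lambda_1\log^2n+\min\{\epsilon^{-2},\epsilon^{-p}\lambda_2\}\lambda_1\lambda_2\log n\big)$ | $(0,2)$ | [JW18] |
| $\Theta\big(\lambda_1\log^2n+\epsilon^{-p}\lambda_2\min\{\lambda_1,\lambda_2,T\}\log n\big)$ | $(0,2)$ | This work |
| $O\big((\log^3n+\epsilon^{-2}\lambda_2\log^2n)\,\lambda_1\big)$ | $2$ | [JW18] |
| $O\big((\log^3n+\epsilon^{-2}\lambda_2\log^2n)\log(2+\lambda_1)\big)$ | $2$ | This work |
| $\Omega(\epsilon^{-2}\lambda_2\log^2n)$ | $2$ | This work |

*Figure 1: Bounds for perfect estimating samplers in the random oracle model.*

### 1.1 Our Contributions

We fix constants $p\in(0,2]$, $\gamma\in(0,1)$ and $c\ge2$, and always assume

$$\epsilon\le\tfrac1{10},\qquad\epsilon^{-p}\le n^{1-\gamma},\qquad n^{-c}\le\delta_1\le\tfrac12,\qquad n^{-c}\le\delta_2\le e^{-10}.\tag{1}$$

**Theorem 1.** *Let $0<p<2$ and assume (1). In the random oracle model, the space complexity of perfect $(\epsilon,\delta_1,\delta_2)$-estimating $L_p$ sampling is*

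$$\Theta\big(\lambda_1\log^2n+\epsilon^{-p}\lambda_2\min\{\lambda_1,\lambda_2,T\}\log n\big)$$

*bits. The lower bound holds for weak samplers on strict turnstile streams.*

For example, let $\delta_1=\delta_2=\delta$. The cost of estimation grows quadratically in $\log(1/\delta)$ until $\log(1/\delta)$ reaches $T$, and linearly afterwards. At $\delta=1/\mathrm{poly}(n)$ the total space is $\Theta(\epsilon^{-p}\log^3n/\log(1/\epsilon))$.

**Theorem 2.** *Let $p=2$ and assume (1). Every weak $(\epsilon,\delta_1,\delta_2)$-estimating $L_2$ sampler uses $\Omega(\epsilon^{-2}\lambda_2\log^2n)$ bits, even on strict turnstile streams. In the random oracle model there is a perfect one using*

$$O\big((\log^3n+\epsilon^{-2}\lambda_2\log^2n)\log(2+\lambda_1)\big)$$

*bits.*

### 1.2 Applications

For $1<p<2$, the approximate sampler of Jowhari, Sağlam and Tardos [JST11] uses $O(\epsilon^{-p}\lambda_1\log^2n)$ bits. It has relative error $O(\epsilon)$ both in its sampling probabilities and, with high probability, in its estimate. The main result of [JW18] is that the first guarantee does not require any dependence on $\epsilon$. Theorem 1 shows that the second requires the entire bound, whenever $\lambda_1\le T$.

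Theorem 2 is also useful when no estimate is wanted. Algorithms that take a union bound over many samplers need $\delta_1=1/\mathrm{poly}(n)$. In this regime, the space for perfect $L_2$ sampling with a random oracle drops from $O(\log^4n)$ to $O(\log^3n\log\log n)$.

### 1.3 Our Techniques

**Changing the exponent.** Earlier samplers reduce $\delta_1$ by repetition. We instead fall back on a sampler with a smaller exponent, which is cheaper. If all frequencies are at most $M$, then $\pi_{q-\alpha}\le M^\alpha\pi_q$. An $L_q$ sampler therefore has room to pass an event of probability about $M^{-\alpha}$ to an $L_{q-\alpha}$ sampler. For $\alpha\approx1/\log(1/\epsilon)$, it takes $O(T)$ repetitions to reach this probability, and the next sampler is cheaper by a constant factor. The costs then form a geometric series.

To remain perfect, the first sampler must give up the index $i$ with probability exactly proportional to $|f_i|^{-\alpha}$, although it does not know $f_i$. We use the infinite limit of the duplication scheme of [JW18], together with a dense Gaussian sketch, as in [SWZ25]. In this limit a crude estimate has the form $W|f_{i^*}|$ with $W$ independent of $i^*$. Every power of the estimate is then unbiased up to a universal constant. Estimated powers of $f_i$ were previously used to change the exponent by rejection sampling in [WXZ25].

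**The lower bound.** The hard instance of [JW18] has one coordinate that is hard to estimate. For a dependence on $\delta_1$, nearly all of the mass must be hard. We use a power law, so that each large frequency is accompanied by about $\epsilon^{-p}$ frequencies that are a factor $\epsilon$ smaller. Only $O(T)$ such scales fit below $\mathrm{poly}(n)$, which explains the threshold. We hide the vector behind a uniformly random mask, a device familiar from reductions to linear sketches such as [HLY19].

We then extract $t\approx\min\{\lambda_1,\lambda_2,T\}$ samples from a single memory state. This step uses an idea of [KNP+17]: delete each reported coordinate, and conceal the deletion by thinning the others at random. Each accurate estimate forces the memory to detect about $\epsilon^{-p}$ smaller frequencies with a false positive rate of $\delta_2^{\Omega(1)}$. This accounts for $\Omega(\epsilon^{-p}t\lambda_2)$ bits at each of $\Theta(\log n)$ densities.

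**Case of $p=2$.** Here every scale of smaller frequencies contributes equally, which gives another factor of $\log n$. To keep the factor $\lambda_2$ as well, we split the mask among $\Theta(\lambda_2)$ players and use the rectangle property [BJKS04]. Relating the number of players to $\log(1/\delta)$ follows [KPW21], and adding information over scales is in the spirit of [BZ25, SWZ26].

## 2 Preliminaries

Logarithms are natural unless a base is shown, $n$ is sufficiently large, and implicit constants may depend on $p,\gamma,c$. A stream consists of $\mathrm{poly}(n)$ integer updates $f_i\leftarrow f_i+\Delta$. Updates and frequencies are at most $M$ in magnitude, where $M\ge n^{2+1/p}$ is a fixed polynomial. The stream is *strict* if $f\ge0$ at all times. Note that (1) gives $p\le T\le\log n$.

In the random oracle model, the algorithm has free access to a random string $R$ that is independent of the stream. Our lower bounds charge only for the memory kept between updates. Our algorithms take polynomial time per update.

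**Fact 1** (Superposition [Kin93]). *For each $i$, let $\Gamma_{i,1}<\Gamma_{i,2}<\cdots$ be an independent Poisson process of rate $1$, and let $\pi$ be a distribution on $[n]$. The points $\Gamma_{i,j}/\pi(i)$ with $\pi(i)>0$ form a Poisson process $\Gamma_{(1)}<\Gamma_{(2)}<\cdots$ of rate $1$. Their labels $i$, listed in this order, are i.i.d. with law $\pi$ and are independent of the $\Gamma_{(j)}$.*

The next two facts are standard.

**Fact 2.** *For distributions $\mu,\nu$, an event $E$ and $\psi\ge0$,*

$$\mathrm{KL}(\mu\|\nu)\ge\psi\mu(E)-e^\psi\nu(E)\qquad\text{and}\qquad\mathrm{KL}(\mu\|\nu)\ge\|\sqrt\mu-\sqrt\nu\|_2^2.$$

**Fact 3.** *If $B_1,\dots,B_n$ are independent given $\mathcal C$, then $I(B_1,\dots,B_n;\Psi\mid\mathcal C)\ge\sum_iI(B_i;\Psi\mid\mathcal C)$ for every random variable $\Psi$.*

**Theorem 3** ([KNP+17]). *Let $\delta\ge1/\mathrm{poly}(n)$ be bounded away from $1$. An algorithm that returns an element of the support of $f$ with probability $1-\delta$ on strict turnstile streams uses $\Omega(\log^2n\log(1/\delta))$ bits, even with a random oracle.*

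## 3 Samples with Multiplicative Noise

Our algorithms are assembled from the following object.

**Definition 2.** A *$q$-trial with error $\delta$* is a random outcome defined for each $f\neq0$. It is FAIL with a probability $\eta_0\le1/2$ that does not depend on $f$. Otherwise it is a triple

$$(i^*,\hat f,\tilde f)=(i^*,\ W|f_{i^*}|,\ W'f_{i^*})$$

such that, conditioned on not failing:

1. $i^*$ has law $\pi_q$;
2. $(W,W')$ is independent of $i^*$, and its law does not depend on $f$;
3. $W\in[1/2,2]$, and $\Pr[|W'-1|>\epsilon/2]\le\delta$.

Fix a constant $C_*$ that is large in terms of $p$ and $c$. A sketch *implements* a trial if the two can be coupled so that, except with probability $O(n^{-C_*})$, they agree on FAIL and on $i^*$, and their real outputs agree within a factor $1\pm n^{-C_*}$.

Put $\Lambda_q=\min\{\log n,\,2/(2-q)\}$, so that $\Lambda_q\ge1$. Figure 2 gives a trial for $q<2$. It uses $D=\Theta(\Lambda_q\log n)$, $k=\Theta(\Lambda_q\epsilon^{-q})$, an odd $d=\Theta(\log(1/\delta))$, and a constant $C_0$. The table $A$ is a count-sketch [CCF02]. Step 4 relies on the symmetry of its errors, a property also exploited in [MP14].

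> **Trial$(q)$**
>
> 1. For each $i$, draw a Poisson process $\Gamma_{i,1}<\Gamma_{i,2}<\cdots$ of rate $1$. A *point* is a pair $x=(i,j)$, and its value is $z_x=f_i\Gamma_x^{-1/q}$. Independently give each point a vector $G_x\sim\mathcal N(0,I_D)$ and a uniform priority in $[0,1]$. For each $r\in[d]$, also give it a uniform bucket $h_r(x)\in[k]$ and a standard Gaussian $g_r(x)$.
> 2. Maintain $y=\sum_xz_xG_x$ and $A_{r,b}=\sum_{x:h_r(x)=b}g_r(x)z_x$.
> 3. Draw $\tau$ uniformly from $[8C_0,16C_0]$. The *candidates* are the points $(i,j)$ with $j\le n$. Put $\hat z_x=\langle y,G_x\rangle/D$. A candidate *passes* if $|\hat z_x|\ge\tau\|y\|_2\sqrt{\log n}/D$. Select the passing candidate $x=(i,j)$ of least priority, or FAIL if there is none.
> 4. Draw $\epsilon'$ uniformly from $[\epsilon/4,\epsilon/3]$. Let $u_r=A_{r,h_r(x)}/g_r(x)$ and $\tilde z=\mathrm{median}_r\,u_r$. If fewer than $3d/4$ rows satisfy $|u_r-\tilde z|\le\epsilon'|\tilde z|$, then FAIL.
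> 5. Output $(i,\ |\hat z_x|\Gamma_x^{1/q},\ \tilde z\,\Gamma_x^{1/q})$.

*Figure 2: A single trial.*

**Lemma 1.** *Let $p/2\le q\le2-1/\log n$ and $1/\mathrm{poly}(n)\le\delta\le1/2$. A $q$-trial with error $\delta$ can be implemented in*

$$O\big(\Lambda_q(\log^2n+\epsilon^{-q}\log n\log(1/\delta))\big)$$

*bits. If $\tilde f$ is not required, $O(\Lambda_q\log^2n)$ bits suffice.*

*Proof.* We analyze Figure 2 in exact arithmetic. Appendix A shows that $O(\log n)$ bits suffice for each of the $D+dk$ counters, which gives the space bound. If $\tilde f$ is not required, we omit $A$ and Step 4.

*Candidates.* Since $q<2$, the norm $\|z\|_2$ is almost surely finite. Put $\Delta=C_0\|z\|_2\sqrt{(\log n)/D}$. Given $z$, the estimate $\hat z_x$ is an average of $D$ independent variables with mean $z_x$ and subexponential norm $O(\|z\|_2)$. Take $C_0$, and then $D/\log n$, large enough. By Bernstein's inequality, with probability $1-n^{-C_*}$,

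$$|\hat z_x-z_x|\le\Delta\ \text{ for all candidates }x,\qquad\tfrac12\|z\|_2\le\|y\|_2/\sqrt D\le2\|z\|_2.$$

On this event the threshold in Step 3 lies in $[4\Delta,32\Delta]$. Every candidate with $|z_x|\ge33\Delta$ passes. Every passing candidate has $|z_x|\ge3\Delta$ and $\hat z_x/z_x\in[2/3,4/3]$.

At most $D\le n$ points have $|z_x|\ge3\Delta$, and the $n$ largest points in magnitude are always candidates. So on this event Figure 2 agrees with the following *ideal* procedure: take the $n$ largest points as the candidates, and also fail if the selected point has $|\hat z_x/z_x|\notin[1/2,2]$. We show that the ideal procedure is a $q$-trial, with $W=|\hat z_x/z_x|$ and $W'=\tilde z/z_x$.

*Independence.* By Fact 1, the $j$-th largest point has magnitude $\|f\|_q\Gamma_{(j)}^{-1/q}$. The labels of these points are i.i.d. from $\pi_q$, independently of the magnitudes.

Absorb the sign of each nonzero $z_x$ into $G_x$ and the $g_r(x)$. This preserves their joint law, and changes neither the tests nor $W,W'$. The tests and the two ratios are also unchanged when $z$ is scaled. Hence the failure event, the rank of the selected point, and $(W,W')$ are determined by the $\Gamma_{(j)}$, the random variables attached to each rank, and $\tau,\epsilon'$. These have a law that does not depend on $f$, and they are independent of the labels. This proves properties 1 and 2, and shows that $\eta_0$ does not depend on $f$.

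*Failure probability.* By the strong law of large numbers, with probability $0.99$ all the ratios $\Gamma_{(j)}/j$ lie between two positive constants. Condition on this. The $j$-th largest point then has magnitude $\Theta(j^{-1/q}\|f\|_q)$, so $\|z\|_2^2=\Theta(\Lambda_q\|f\|_q^2)$. Take $D=\lceil C_1\Lambda_q\log n\rceil$ for a large constant $C_1$. Then the largest point has magnitude at least $33\Delta$, so some point $x$ is selected. It satisfies $|z_x|\ge3\Delta=\Omega(\|f\|_q)$.

Let $k'=\lceil C_2\Lambda_q\epsilon^{-q}\rceil$ and $k=200k'$. In a given row, with probability $0.995$ none of the $k'$ largest points other than $x$ shares its bucket. The remaining points in that bucket have expected total squared value

$$O\big(k^{-1}\Lambda_q(k')^{1-2/q}\big)\|f\|_q^2=O(\epsilon^2/C_2)\|f\|_q^2.$$

For large $C_2$, it follows that $|u_r-z_x|\le\epsilon|z_x|/10$ with probability $0.99$. By Markov's inequality, this holds in at least $3d/4$ rows with probability $0.96$. In that case it also holds for the median, and each of those rows satisfies $|u_r-\tilde z|\le\epsilon|z_x|/5\le\epsilon'|\tilde z|$. Thus $\eta_0\le1/2$.

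*Accuracy.* Condition on $z$, the selected point $x$, all buckets, and the $g_r(x)$. The errors $u_r-z_x$ are then independent centered Gaussians. If Step 4 succeeds and $|z_x-\tilde z|>\epsilon'|\tilde z|$, then at least $3d/4$ of these errors have the same sign. By Hoeffding's inequality this has probability at most $2e^{-d/8}\le\delta/2$. Otherwise $|z_x-\tilde z|\le\epsilon|\tilde z|/3$, which implies $|W'-1|\le\epsilon/2$. Conditioning on success at most doubles the error probability, so property 3 holds. ∎

At $q=2$ the sum $\|z\|_2^2$ diverges. We reach this exponent by rejection sampling, normalized so that the failure probability is still independent of $f$.

**Lemma 2.** *The conclusion of Lemma 1 also holds for $q=2$, with $\Lambda_2=\log n$.*

*Proof.* Let $\alpha=1/\log n$ and $q=2-\alpha$, and run a $q$-trial. Independently, for $s\in\{q,2\}$, keep $O(\log n)$ inner products of $f$ with vectors of i.i.d. standard symmetric $s$-stable variables [Ind06]. Let $F_s$ be the $s$-th power of the median of their absolute values. By stability, $F_s=\xi_s\|f\|_s^s$, where the law of $\xi_s$ does not depend on $f$. With probability $1-n^{-C_*}$ we have $\xi_s\in[1/C,C]$ for a constant $C$. In the ideal procedure we clip $\xi_s$ to this interval.

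Keep the outcome of a successful $q$-trial with probability

$$c_1\hat f^{\alpha}\frac{F_q}{F_2}=c_1\,\frac{\pi_2(i^*)}{\pi_q(i^*)}\,\Xi,\qquad\text{where }\Xi=\frac{W^\alpha\xi_q}{\xi_2},$$

and FAIL otherwise. Every nonzero frequency has $1\le|f_i|^\alpha\le M^\alpha=O(1)$. So for a small constant $c_1$, this probability lies between a positive constant and $1$.

For any set $E$, the probability of returning $i$ with $(W,W')\in E$ is

$$(1-\eta_0)\,c_1\,\pi_2(i)\,\mathbb E\big[\Xi\cdot\mathbf 1[(W,W')\in E]\big].$$

This gives properties 1 and 2, and a success probability that is $\Omega(1)$ and independent of $f$. The error grows by at most a constant factor, which we absorb by rescaling $\delta$. Finally, taking the first success among $O(1)$ copies makes the failure probability at most $1/2$. ∎

## 4 The Sampling Algorithm

A *stage* either returns a sample or defers to a smaller exponent. It always defers when its trials fail. It also defers on some successful outcomes, so that the total mass it gives up is an exact multiple of $\pi_{q-\alpha}$.

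> **Stage$(q,\alpha)$**, for $0<\alpha\le1$ and $\alpha<q$
>
> 1. Run $r=\lceil\alpha\log_2(2M)\rceil+5$ independent $q$-trials with error $\delta$. Put $\eta=\eta_0^r$.
> 2. If all of them fail, DEFER. Otherwise let $(i^*,\hat f,\tilde f)$ be the first success.
> 3. DEFER with probability $\hat f^{-\alpha}/16-\eta/(1-\eta)$. Otherwise return $(i^*,\tilde f)$.
>
> **Sampler$(q_0>q_1>\dots>q_J)$**
>
> 1. Independently run Stage$(q_j,q_j-q_{j+1})$ for each $j<J$, and a *reserve* of $\lceil\log_2(2/\delta_1)\rceil$ trials with exponent $q_J$. Use $\delta=\delta_2/4$ throughout.
> 2. If every reserve trial fails, output FAIL, regardless of what the stages did.
> 3. Otherwise output the answer of the first stage that does not defer. If all stages defer, output the first successful reserve trial.

*Figure 3: The sampling algorithm.*

**Lemma 3.** *Stage$(q,\alpha)$ defers with some probability $\mu\le1/8$. It returns the index $i$ with probability exactly $\pi_q(i)-\mu\pi_{q-\alpha}(i)$.*

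*Proof.* We have $1/2\le\hat f\le2M$ and $\eta/(1-\eta)\le2^{1-r}\le(2M)^{-\alpha}/16$. Hence the quantity in Step 3 lies in $[0,1/8]$. Put $\beta=(1-\eta)\mathbb E[W^{-\alpha}]/16\le1/8$. Since $W$ is independent of $i^*$, an index $i$ with $f_i\ne0$ is returned with probability

$$(1-\eta)\,\pi_q(i)\left(1-\frac{\mathbb E[W^{-\alpha}]}{16}|f_i|^{-\alpha}+\frac\eta{1-\eta}\right)=\pi_q(i)-\beta\,\frac{|f_i|^{q-\alpha}}{\|f\|_q^q}.$$

This is $\pi_q(i)-\mu\pi_{q-\alpha}(i)$ with $\mu=\beta\|f\|_{q-\alpha}^{q-\alpha}/\|f\|_q^q$. As $f$ is integral, $\mu\le\beta$. Summing over $i$ shows that $\mu$ is the probability of deferring. ∎

**Lemma 4.** *Suppose $q_0=p$, $J=O(\log n)$, and each exponent is covered by Lemma 1 or Lemma 2. Then Figure 3 gives a perfect $(\epsilon,\delta_1,\delta_2)$-estimating $L_p$ sampler.*

*Proof.* First consider ideal trials. The algorithm fails with probability at most $\delta_1/2$, and this event is independent of the stages. Let $\mu_j$ be the deferral probability of stage $j$, and put $P_j=\mu_0\cdots\mu_{j-1}$, with $P_0=1$. Conditioned on not failing, the index $i$ is output with probability

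$$\sum_{j<J}\big(P_j\pi_{q_j}(i)-P_{j+1}\pi_{q_{j+1}}(i)\big)+P_J\pi_{q_J}(i)=\pi_p(i).$$

The relative error exceeds $\epsilon/2$ with probability at most $\delta\sum_jP_j\le\delta_2/2$.

The algorithm needs the value of $\eta_0$ for each exponent. This value does not depend on $f$. We can therefore estimate it to within $O(n^{-C_*})$ before the stream begins, by running the trial $\mathrm{poly}(n)$ times on a unit vector and reusing the space. We clip the resulting deferral probabilities to $[0,1]$.

There are $\mathrm{polylog}(n)$ trials in total. Replacing ideal trials by their implementations thus changes each probability by $n^{-C_*}\mathrm{polylog}(n)$, and each estimate by a factor $1\pm n^{-C_*}$. The slack left above absorbs these changes. ∎

It remains to choose the exponents.

**Theorem 4.** *Assume (1). In the random oracle model, there are perfect estimating samplers meeting the upper bounds of Theorems 1 and 2.*

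*Proof.* We consider three cases.

*Case $p<2$ and $\min\{\lambda_1,\lambda_2\}\le T$.* No stages are needed. Run $\lceil\log_2(2/\delta_1)\rceil$ independent $p$-trials and output the first success. Only the first $\lceil\log_2(8/\delta_2)\rceil$ of them compute $\tilde f$, each with error $\delta_2/4$. Any later trials output an arbitrary estimate. Conditioned on not failing, a later trial is used with probability at most $\delta_2/4$. Since $\Lambda_p=O(1)$, the space is

$$O\big(\lambda_1\log^2n+\epsilon^{-p}\lambda_2\min\{\lambda_1,\lambda_2\}\log n\big).$$

*Case $p<2$ and $T<\min\{\lambda_1,\lambda_2\}$.* Let $J=\lceil\log(1/\epsilon)\rceil$, $\alpha=p/(2J)$ and $q_j=p-j\alpha$. Each stage has $O(T)$ trials, and $\epsilon^{-q_j}\le e^{-pj/4}\epsilon^{-p}$. The reserve has $O(\log n)$ trials of exponent $p/2$. Since $JT=O(\log n)$, the space is

$$O\big(\log^3n+T\epsilon^{-p}\lambda_2\log n+\epsilon^{-p/2}\lambda_2\log^2n\big).$$

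The middle term dominates, because $\log n=T\log(1/\epsilon)$, $T\le\lambda_2$, and $\log^2(1/\epsilon)=O(\epsilon^{-p/2})$.

*Case $p=2$.* Let $J=1+\lfloor\log_2\min\{1+\lambda_1,\log n\}\rfloor$. Put $q_0=2$, and $q_j=2-2^{j-1}/\log n$ for $1\le j\le J$. Stage $j$ has $O(2^j)$ trials, and $\Lambda_{q_j}=O(2^{-j}\log n)$. The same bounds hold for the reserve with $j=J$, since $\lambda_1\le c\log n$. So each of these $J+1=O(\log(2+\lambda_1))$ parts uses $O(\log^3n+\epsilon^{-2}\lambda_2\log^2n)$ bits. ∎

## 5 Lower Bounds

Fix a weak estimating sampler with $S$ bits of memory. Running a constant number of copies and keeping the first answer, we may assume $\delta_1\le e^{-10}$. We may also raise $\delta_1$ and $\delta_2$ to $1/n$ if they are smaller. Both changes affect the claimed bounds only by constant factors. We regard the algorithm as producing some output on every sequence of updates, but we use its guarantee only on strict streams.

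### 5.1 The Hard Distribution

Put

$$N=n^{\gamma/(8p)},\qquad V=\lfloor n^{(1-3\gamma/4)/p}\rfloor,\qquad\rho_0=n^{-\gamma/4}.$$

Call a value $v\in[V]$ *heavy* if $v\ge V/N$, and *light* otherwise. By (1), every heavy $v$ satisfies $\epsilon v\ge N/2$. Let $\mathcal R$ be the set of densities $2^{-j}\rho_0\ge n^{-\gamma/2}$ with $j\ge1$. Then $|\mathcal R|=\Theta(\log n)$.

Let $t\ge1$ be an integer such that $\alpha:=10t/\log N\le p/2$, and put $q=p-\alpha$. Let $w$ be the distribution on $[V]$ with $w(v)\propto v^{-1-q}$. For each $i\in[n]$, independently draw $a_i\sim w$ and a uniform $U_i\in[0,1]$. The vector of density $s$ is

$$f^s_i=a_i\cdot\mathbf 1[U_i\le s].$$

Write $\sigma=\mathbb E[a_1^p]\ge1$.

**Lemma 5.** *We have $\mathbb E\big[a_1^p\,\mathbf 1[a_1\text{ light}]\big]\le2e^{-10t}\sigma$. Moreover, for $n^{-\gamma/2}\le s\le1$, we have $\|f^s\|_p^p\ge sn\sigma/2$ except with probability $\exp(-n^{\Omega(1)})$.*

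*Proof.* We have $w(v)v^p\propto v^{\alpha-1}$, with $\alpha\le1$. The sum of $v^{\alpha-1}$ over light values is at most $(V/N)^\alpha/\alpha$. The sum over all values is at least $(V^\alpha-1)/\alpha\ge V^\alpha/(2\alpha)$. Their ratio is at most $2N^{-\alpha}=2e^{-10t}$.

The quantity $\|f^s\|_p^p$ is a sum of independent terms in $[0,V^p]$, and its mean is $sn\sigma\ge n^{\gamma/4}V^p$. A Chernoff bound gives the second claim. ∎

An answer $(i,u)$ on a vector $g$ is *faulty* if $g_i=0$ or $|u-g_i|>\epsilon|g_i|$. An answer is *good* if it is neither FAIL nor faulty, and $g_i$ is heavy.

Outside the exceptional event of Lemma 5, the light coordinates of $f^s$ have expected $\pi_p$-mass at most $4e^{-10t}$. Therefore, on a strict stream that is independent of $R$ and ends at $f^s$, Definition 1 gives

$$\Pr[\text{faulty}]\le3\delta_2,\qquad\Pr[\text{not good}]\le\delta_1+3\delta_2+8e^{-10t}.\tag{2}$$

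Here the additive errors $n\cdot n^{-2}$ and $\exp(-n^{\Omega(1)})$ are each bounded by $\delta_2$.

### 5.2 An Information Budget

Let $X$ be uniform on $[Q]^n$, where $Q=nV$, independently of $(a,U)$. Suppose the algorithm is in a state $Z'$, where $(R,Z')$ is independent of $(X,a,U)$. Insert the vector $X$, and let $Z$ be the new state. For $\rho\le\rho_0$, define

$$Y^\rho=X-f^\rho,\qquad H^\rho_i=U_i\cdot\mathbf 1[\rho<U_i\le\rho_0].$$

A subscript $-i$ omits coordinate $i$. The *view* of coordinate $i$ is

$$O_i^\rho=(R,\ Z',\ Z,\ a_{-i},\ H^\rho_{-i},\ Y^\rho_{-i}).$$

We will use repeatedly that $(a_i,U_i)$ is independent of $(O_i^\rho,X_i)$.

Let $P=P_i^\rho$ be the conditional law of $X_i$ given the view. For an integer $b$, let $P^{(b)}$ be the conditional law of $X_i-b$. For $\rho\in\mathcal R$, put $\omega=\rho/(1-\rho_0+\rho)\le\rho_0$ and

$$\kappa_i^\rho(b)=\mathbb E\ \mathrm{KL}\big(P^{(b)}\,\big\|\,(1-\omega)P+\omega P^{(b)}\big),$$

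where the expectation is over the view. This measures how well the memory detects a change of size $b$ in coordinate $i$.

**Lemma 6.** $\displaystyle\sum_{\rho\in\mathcal R}\rho\sum_{i=1}^n\sum_{b=1}^Vw(b)\,\kappa_i^\rho(b)\le2(S+1)$.

*Proof.* Let $\mathcal C=(R,Z',a)$ and $\Psi=(Z,Y^{\rho_0})$. Given $\mathcal C$ and $U$, the vector $Y^{\rho_0}$ is uniform on $Q^n$ points. It always lies in a fixed set of $(Q+V)^n$ points. Hence

$$I(U;\Psi\mid\mathcal C)\le n\log(1+V/Q)+S\le S+1.$$

Let $B_i^\rho=\mathbf 1[\rho/2<U_i\le\rho]$. The vector $H^{\rho/2}$ is a function of $U$, and it determines both $H^\rho$ and $B^\rho$. The chain rule and Fact 3 give

$$I(U;\Psi\mid\mathcal C)\ \ge\ \sum_{\rho\in\mathcal R}I(B^\rho;\Psi\mid\mathcal C,H^\rho)\ \ge\ \sum_{\rho\in\mathcal R}\sum_iI(B_i^\rho;\Psi\mid\mathcal C,H^\rho).$$

The tuple $(R,Z',a_{-i},H^\rho_{-i})$ is independent of $(a_i,U_i)$, so it can be moved from the conditioning to the observation. Also, $Y^\rho$ is determined by $(Y^{\rho_0},a,H^\rho)$. By data processing, the $(\rho,i)$ term is at least

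$$I(B_i^\rho;\,O_i^\rho,Y_i^\rho\mid a_i,H_i^\rho)=I(B_i^\rho;\,Y_i^\rho\mid O_i^\rho,a_i,H_i^\rho).$$

Given the view, $a_i=b$ and $H_i^\rho=0$, the law of $Y_i^\rho$ is $(1-\omega)P+\omega P^{(b)}$. If we also condition on $B_i^\rho=1$, it is $P^{(b)}$. Write the mutual information as an expected divergence, and keep only the outcome $B_i^\rho=1$, which has probability $\rho/2$. This gives the lower bound $(\rho/2)\sum_bw(b)\kappa_i^\rho(b)$. ∎

### 5.3 The Product of the Two Error Probabilities

In this subsection $Z'$ is the initial state, and

$$t=\max\Big\{1,\ \Big\lfloor\tfrac{\gamma}{160}\min\{\lambda_1,\lambda_2,T\}\Big\rfloor\Big\}.$$

Then $\alpha\le p/2$ and $\delta_1,\delta_2\le e^{-10t}$. Moreover $\alpha\log(1/\epsilon)=O(t/T)=O(1)$, so

$$\epsilon^{-q}=\Omega(\epsilon^{-p}).\tag{3}$$

To *query* a vector $g$, we restart from the state $Z$, send the update $g_i-X_i$ to each coordinate $i$, and read the answer. Fix $\rho\in\mathcal R$, and let $s_j=(2-j/t)\rho$.

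> **Peeling.** For $j=0,\dots,t-1$, query the vector $g^j$ given by
> $$g_i^j=\begin{cases}f_i^{\rho_0}-a_i&\text{if $i$ was reported in an earlier round,}\\ f_i^{s_j}&\text{otherwise.}\end{cases}$$
> Stop if an answer is FAIL.

*Figure 4: Extracting many samples from one state.*

The first case sets a reported coordinate to zero, provided it was nonzero when first reported. In both cases, the update $g^j_i-X_i$ can be computed from $(a_i,H_i^\rho,Y_i^\rho)$ and the earlier answers.

Call round $j$ *clean* if it is reached and no earlier answer is faulty. The queries are adaptive, so (2) does not apply to them directly. The next lemma is a pointwise version of the thinning argument of [KNP+17].

**Lemma 7.** *Fix $R,X,a$. For every set $\mathcal G$ of vectors,*

$$\Pr_U[\text{round }j\text{ is clean and }g^j\in\mathcal G]\le e^{2t}\Pr_U[f^{s_j}\in\mathcal G].$$

*Moreover, given $g^0,\dots,g^j$ with round $j$ clean, $U_i$ is uniform on $[0,s_j]$ for each $i$ in the support of $g^j$.*

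*Proof.* Fix a history $g^0,\dots,g^j$ for which round $j$ is clean. Let $K_l$ be the support of $g^l$. For $l<j$, let $i_l\in K_l$ be the index reported in round $l$, which is determined by $g^l$. This history occurs exactly when

$$K_0=\{i:U_i\le s_0\}\qquad\text{and}\qquad K_{l+1}=\{i\in K_l\setminus\{i_l\}:U_i\le s_{l+1}\}\ \text{ for all }l<j.$$

These are separate conditions on the individual $U_i$. For $i\in K_j$ the condition is $U_i\le s_j$, which proves the second claim.

For $i=i_l$ the condition is $U_i\le s_l$. So, given the history, all of $U_{i_0},\dots,U_{i_{j-1}}$ exceed $s_j$ with probability

$$\prod_{l<j}\frac{s_l-s_j}{s_l}\ \ge\ \frac{j!}{(2t)^j}\ \ge\ e^{-2t}.$$

When this happens, $f^{s_j}=g^j$. Summing over the histories with $g^j\in\mathcal G$ proves the first claim. ∎

We now isolate one coordinate. For an integer $y$, run Figure 4 with the update to coordinate $i$ replaced by $-y$ in every query. Let $\Phi_i(y)$ be the estimate given the first time that $i$ is reported, or $\bot$ if it never is. The function $\Phi_i$ is determined by the view $O_i^\rho$. For $v\in[V]$, write $\mathcal I_v=[(1-\epsilon)v,(1+\epsilon)v]$, and define

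$$\mathrm{hit}_i(v)=\Pr[\Phi_i(X_i-v)\in\mathcal I_v],\qquad\mathrm{err}_i(v)=\Pr[\Phi_i(X_i-v)\notin\mathcal I_v\cup\{\bot\}].$$

**Lemma 8.** *We have*

$$\rho\sum_i\sum_{v\text{ heavy}}w(v)\,\mathrm{hit}_i(v)\ge\frac t4,\qquad\rho\sum_i\sum_vw(v)\,\mathrm{err}_i(v)\le3t^2e^{2t}\delta_2.$$

*Proof.* The event $\{U_i\le\rho,\ a_i=v\}$ has probability $\rho w(v)$ and is independent of $(O_i^\rho,X_i)$. On this event, the actual run sends the update $v-X_i$ to coordinate $i$ until $i$ is reported. Hence the first sum is the expected number of indices with $U_i\le\rho$ and $a_i$ heavy whose first report has a correct estimate. The second is the expected number with $U_i\le\rho$ whose first report has an incorrect estimate.

The first round that is not good is clean. By Lemma 7 and (2), all $t$ rounds are therefore good except with probability

$$te^{2t}(\delta_1+3\delta_2+8e^{-10t})\le12te^{-8t}\le\tfrac12.$$

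Given that rounds $0,\dots,j$ are good, the index reported in round $j$ is new. By Lemma 7, it has $U_i\le\rho$ with probability $\rho/s_j\ge1/2$. Summing over $j$ proves the first bound.

Similarly, the first faulty round is clean, so some answer is faulty with probability at most $3te^{2t}\delta_2$. At most $t$ indices are ever reported, which proves the second bound. ∎

**Theorem 5.** *Let $0<p\le2$ and assume (1). Every weak $(\epsilon,\delta_1,\delta_2)$-estimating $L_p$ sampler for strict turnstile streams uses $\Omega(\epsilon^{-p}\lambda_2\min\{\lambda_1,\lambda_2,T\}\log n)$ bits.*

*Proof.* Fix $\rho\in\mathcal R$, and put $\psi=\min\{\lambda_2/2,\log(1/\rho_0)\}$. Then $\psi\ge5$, $\psi=\Omega(\lambda_2)$ and $e^\psi\omega\le1$.

For a heavy value $v$, let $b=b(v)=\lceil3\epsilon v\rceil\le4\epsilon v$, and let $v'=v-b$. The intervals $\mathcal I_v$ and $\mathcal I_{v'}$ are disjoint. Consider the following event about a view and an integer $y$:

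$$\Phi_i(y-v')\in\mathcal I_v.$$

If $y=X_i-b$, it has probability $\mathrm{hit}_i(v)$. If $y=X_i$, it has probability at most $\mathrm{err}_i(v')$. Apply Fact 2 to the two joint laws of the view and $y$ that appear in $\kappa_i^\rho(b)$. This gives

$$\kappa_i^\rho(b(v))\ \ge\ \psi\,\mathrm{hit}_i(v)-e^\psi\big(\omega\,\mathrm{hit}_i(v)+\mathrm{err}_i(v')\big)\ \ge\ (\psi-1)\,\mathrm{hit}_i(v)-e^\psi\mathrm{err}_i(v').$$

The map $v\mapsto v'=\lfloor(1-3\epsilon)v\rfloor$ is at most two-to-one, and $w(v)\le w(v')$. Also $e^\psi\delta_2\le e^{-5t}$. By Lemma 8,

$$\rho\sum_i\sum_{v\text{ heavy}}w(v)\,\kappa_i^\rho(b(v))\ \ge\ \frac{(\psi-1)t}4-6t^2e^{-3t}\ \ge\ \frac{\psi t}8.$$

Each $b$ equals $b(v)$ for at most $1/\epsilon$ heavy values $v$, and each of them has $w(v)\le(4\epsilon)^{1+q}w(b)$. Their total weight is thus at most $64\epsilon^qw(b)$. It follows that

$$\rho\sum_i\sum_bw(b)\,\kappa_i^\rho(b)\ \ge\ \frac{\epsilon^{-q}\psi t}{512}.$$

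Sum over the $\Theta(\log n)$ densities in $\mathcal R$, and apply Lemma 6 and (3). ∎

A weak sampler returns an element of the support except with probability $\delta_1+1/n$. So Theorem 3 gives the remaining term $\Omega(\lambda_1\log^2n)$. Together with Theorems 4 and 5, this proves Theorem 1.

### 5.4 The Case of $p=2$

For a distribution $P$ on $\mathbb Z$, put

$$\mathrm{hel}(P,u)=\sum_x\big(\sqrt{P(x)}-\sqrt{P(x+u)}\big)^2.$$

The triangle inequality gives

$$\mathrm{hel}(P,jb)\le j^2\,\mathrm{hel}(P,b)\quad\text{for integers }j\ge1.\tag{4}$$

Let $\bar P=(1-\omega)P+\omega P^{(b)}$, where $\omega\le1/2$. Pointwise, we have $|P^{(b)}-\bar P|\ge|P^{(b)}-P|/2$ and $\sqrt{P^{(b)}}+\sqrt{\bar P}\le2(\sqrt{P^{(b)}}+\sqrt P)$. Dividing these and applying Fact 2,

$$\kappa_i^\rho(b)\ge\tfrac1{16}\,\mathbb E\,\mathrm{hel}(P_i^\rho,b).\tag{5}$$

The next lemma shows that a sum of $m$ variables, each insensitive to a shift by $u$, can be shifted by $mu/2$ at a cost exponential in $m$.

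**Lemma 9.** *Let $m\ge2$ be even. Let $\Sigma$ be a sum of independent integer variables with laws $P_1,\dots,P_m$. Let $u$ be an integer, and put $\bar h=\frac1m\sum_k\mathrm{hel}(P_k,u)$. Then for every $E\subseteq\mathbb Z$,*

$$\Pr[\Sigma\in E]\le\min\{1,64\bar h^2\}+4^m\Pr[\Sigma+mu/2\in E].$$

*Proof.* In an outcome $(x_1,\dots,x_m)$, call $k$ *stuck* if $P_k(x_k-u)<P_k(x_k)/4$. Such a value $x_k$ contributes at least $P_k(x_k)/4$ to $\mathrm{hel}(P_k,u)$. So $k$ is stuck with probability at most $4\,\mathrm{hel}(P_k,u)$.

By independence, the expected number of pairs of stuck indices is at most $8m^2\bar h^2$. If more than $m/2$ indices are stuck, there are at least $m^2/8$ such pairs. By Markov's inequality this has probability at most $\min\{1,64\bar h^2\}$.

In every other outcome, some set $K$ of $m/2$ indices contains no stuck index. Subtracting $u$ from $x_k$ for each $k\in K$ lowers the sum by $mu/2$, and lowers the probability of the outcome by at most a factor $2^m$. For a fixed $K$ this map is injective. A union bound over the at most $2^m$ sets $K$ completes the proof. ∎

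**Theorem 6.** *Let $p=2$ and assume (1). Every weak $(\epsilon,\delta_1,\delta_2)$-estimating $L_2$ sampler for strict turnstile streams uses $\Omega(\epsilon^{-2}\lambda_2\log^2n)$ bits.*

*Proof.* Use the distribution of Section 5.1 with $t=1$. Then $V^\alpha=O(1)$, so $w(v)=\Theta(v^{-3})$ on $[V]$.

Let $m=2\lfloor\lambda_2/10\rfloor$. Draw $m$ independent copies $(X^k,a^k,U^k)$, and insert $X^1,\dots,X^m$ in turn. Let $Z_0,\dots,Z_m$ be the successive states. Lemma 6 applies to each copy $k$, with $(Z',Z)=(Z_{k-1},Z_k)$.

Fix $\rho\in\mathcal R$ and drop it from the superscripts. Finish the stream by subtracting $\sum_kY^k$, which leaves the vector $f=\sum_kf^k$.

*The joint view.* Let $O_i=(O_i^1,\dots,O_i^m)$. Given $O_i$, the variables $X_i^1,\dots,X_i^m$ are independent, with laws $P_i^1,\dots,P_i^m$. To see this, fix $R$. Prescribing all the views imposes a separate condition on each copy: $X^k$ must take the prescribed state $Z_{k-1}$ to the prescribed state $Z_k$, and $(a^k_{-i},H^k_{-i},Y^k_{-i})$ must take its prescribed value. Prescribing only the $k$-th view imposes the same condition on copy $k$, together with a condition on the earlier copies.

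Put $\Sigma_i=\sum_kX_i^k$. Replace the final update to coordinate $i$ by $-y$. Let $\Phi_i(y)$ be the resulting estimate if the reported index is $i$, and $\bot$ otherwise. This function is determined by $O_i$. In this proof, let

$$\mathrm{hit}_i(v)=\Pr[\Phi_i(\Sigma_i-v)\in\mathcal I_v\mid O_i],\qquad\mathrm{err}_i(v)=\Pr[\Phi_i(\Sigma_i-v)\notin\mathcal I_v\cup\{\bot\}\mid O_i].$$

*Correctness.* By Lemma 5, $\|f\|_2^2\ge m\rho n\sigma/2$ except with probability $\exp(-n^{\Omega(1)})$. Coordinates that are nonzero in two or more copies have expected total squared value at most $m^2\rho\cdot m\rho n\sigma$, and $m^2\rho=o(1)$. Light coordinates that are nonzero in exactly one copy contribute at most $2e^{-10}m\rho n\sigma$ in expectation.

As in (2), the answer is therefore faulty with probability at most $3\delta_2$. With probability at least $1/2$, it is good and its coordinate is nonzero in exactly one copy.

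Independently of $(O_i,\Sigma_i)$, coordinate $i$ is nonzero in exactly one copy and has value $v$ with probability $m\rho(1-\rho)^{m-1}w(v)$. Since $1/2\le(1-\rho)^{m-1}\le1$, we obtain

$$m\rho\sum_i\sum_{v\text{ heavy}}w(v)\,\mathbb E\,\mathrm{hit}_i(v)\ge\frac12,\qquad m\rho\sum_i\sum_vw(v)\,\mathbb E\,\mathrm{err}_i(v)\le6\delta_2.\tag{6}$$

*Sensitivity to small shifts.* Fix an integer $1\le b\le\sqrt N$, and let

$$J_i=\frac1{mb^2}\sum_{k=1}^m\mathrm{hel}(P_i^k,b).$$

For a heavy value $v$, put $u=b\lceil6\epsilon v/(mb)\rceil$ and $v'=v-mu/2$. Since $\epsilon v\ge N/2\ge mb$, we have $6\epsilon v/m\le u\le7\epsilon v/m$. In particular, $1\le v'\le v$, and the intervals $\mathcal I_v$ and $\mathcal I_{v'}$ are disjoint.

The map $v\mapsto v'$ is at most two-to-one. Indeed, $(1-3\epsilon)v\in[v',v'+mb/2)$, so $v'$ confines $v$ to an interval of length at most $mb$. On that interval $u$ takes at most two values, and $v'$ and $u$ together determine $v$.

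Condition on $O_i$, and apply Lemma 9 to the set $E=\{y:\Phi_i(y-v)\in\mathcal I_v\}$. By (4) we have $\bar h\le u^2J_i$, so

$$\mathrm{hit}_i(v)\le\min\big\{1,\ 64(7\epsilon v/m)^4J_i^2\big\}+4^m\,\mathrm{err}_i(v').$$

For every $\theta>0$, splitting the sum at $v=1/\theta$ shows that $\sum_{v\ge1}v^{-3}\min\{1,(\theta v)^4\}=O(\theta^2)$. Hence

$$\sum_{v\text{ heavy}}w(v)\,\mathrm{hit}_i(v)\le O(\epsilon^2/m^2)\,J_i+2\cdot4^m\sum_vw(v)\,\mathrm{err}_i(v).$$

Take expectations, sum over $i$, and multiply by $m\rho$. Our choice of $m$ gives $12\cdot4^m\delta_2\le1/4$, so (6) yields

$$\rho\sum_i\mathbb EJ_i=\Omega(m/\epsilon^2).$$

*Summing over scales.* The last bound holds for every $b\le\sqrt N$. By (5),

$$\frac1m\sum_{k=1}^m\rho\sum_i\sum_bw(b)\,\kappa_i^{k}(b)\ \ge\ \Omega(m/\epsilon^2)\sum_{b\le\sqrt N}w(b)b^2\ =\ \Omega(m\epsilon^{-2}\log n).$$

Sum over $\rho\in\mathcal R$, and apply Lemma 6 to each copy. We obtain $2(S+1)=\Omega(m\epsilon^{-2}\log^2n)$, as required. ∎

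Theorems 4 and 6 together prove Theorem 2.

## 6 Conclusion

For $0<p<2$ and parameters satisfying (1), we have determined the space complexity of sampling with a frequency estimate in the random oracle model, up to a constant factor.

For $p=2$, our upper and lower bounds on the cost of estimation differ by the factor $\log(2+\lambda_1)$. We do not know whether this factor is needed. We have also not derandomized our samplers or optimized their update time, and it would be interesting to combine them with the methods of [JW18, SWZ25, WZ26]. Finally, our results do not determine the complexity when $\delta_1$ or $\delta_2$ is smaller than every inverse polynomial.

## A Finite Precision

We show that Figure 2 can be implemented with $O(\log n)$-bit counters. As in [SWZ25], we generate the large points explicitly and replace the rest by a Gaussian. Below, "with high probability" means except with probability $n^{-C}$, for as large a constant $C$ as we need.

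**Generating the sketch.** The coefficient of $f_i$ in a counter is

$$\sum_j\Gamma_{i,j}^{-1/q}\chi_jg_j.$$

Here the $g_j$ are standard Gaussians, and the $\chi_j$ are indicators of mean $\theta$, where $\theta=1$ for $y$ and $\theta=1/k$ for $A$. Let $B$ be a large power of $n$. With high probability, the number of terms with $\Gamma_{i,j}\le B$ is between $n$ and $2B$, so these terms include all the candidates. We generate them from the oracle one at a time, to inverse polynomial accuracy, whenever they are needed.

Given the Poisson processes and the buckets, the remainders of the different coefficients are independent centered Gaussians. Write one of them as $sg$, where $g$ is a standard Gaussian. By Campbell's formulas [Kin93],

$$\bar s^2:=\mathbb E[s^2]=\theta\int_B^\infty x^{-2/q}\,dx,\qquad\mathrm{Var}(s^2)\le\int_B^\infty x^{-4/q}\,dx\le\frac1B.$$

By Chebyshev's inequality, $|s-\bar s|\le|s^2-\bar s^2|^{1/2}\le B^{-1/8}$ except with probability $B^{-1/2}$. We use $\bar sg$ in place of $sg$.

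There are polynomially many coefficients. With high probability they are all polynomially bounded, since $\Gamma_{i,1}\ge1/\mathrm{poly}(n)$ and $q\ge p/2$. We round them to multiples of an inverse polynomial. Every counter then fits in $O(\log n)$ bits, and is within any desired inverse polynomial of its exact value.

**Stability of the tests.** Given $z$, each entry of $y$ is a centered Gaussian of standard deviation $\|z\|_2$. Given also the selected point $x$ and the buckets, $A_{r,h_r(x)}$ is a centered Gaussian with standard deviation between $|z_x|$ and $\|z\|_2$. Hence, with high probability, $\|y\|_2$, $|g_r(x)|$ and $|u_r|$ all lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$, for polynomials that do not depend on $B$.

The statistics

$$\frac{D|\hat z_x|}{\|y\|_2\sqrt{\log n}}\qquad\text{and}\qquad\frac{|u_r-\tilde z|}{|\tilde z|}$$

can therefore be computed to any inverse polynomial accuracy. They are compared with $\tau$ and $\epsilon'$ respectively. Each threshold is independent of the statistics it is compared with, and is uniform on an interval of length at least $1/\mathrm{poly}(n)$. By a union bound, with high probability rounding changes none of these comparisons, and does not change the order of the candidates' priorities.

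The outputs then agree within a factor $1\pm n^{-C_*}$. The stable sketches of Lemma 2 are rounded in the same way, which changes the acceptance probability there by $O(n^{-C_*})$.
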